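# Random Exploration Without Mixing: Batch Reinforcement Learning from One Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch-mode reinforcement learning (RL) is often run on data collected by random actions. Guarantees for such data usually assume that the resulting Markov chain mixes, or covers its state space, quickly. We show that this assumption can be removed. Suppose that the exploration policy takes each action with probability at least $1/A$, and has a stationary distribution with respect to which all transition densities are at most $C$. Then, at any constant confidence, one trajectory of expected length $O(C^2AH/q)$ covers a set that no policy, started at the agent's current state, leaves within the effective horizon $H$ with probability above $q$. Resets, ergodicity, and a bound on the mixing time are not needed. We prove a lower bound that matches in all four parameters when $A\ge3$ and $H\ge 2\log_2 C$. As a consequence, we obtain mixing-free bounds on the loss at the current state, for Bellman-complete function classes and for RL on representative states in Lipschitz problems. The coverage assumptions hold for uniformly random actions in volume-preserving systems whose noise has a bounded density.

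## Introduction

Batch-mode RL solves a Markov decision process (MDP) from a set of sampled transitions. The simplest way to get them is to act at random. In the worst case, this takes time exponential in the number of states (Whitehead 1991). In practice, it often works. For instance, Kveton and Theocharous (2012) solve the mountain car and acrobot problems by kernel-based RL on representative states, using only random exploration. Their analysis compares two solutions on the same sample. It does not say why the sample is good.

The usual explanation is that a long trajectory resembles independent draws from its stationary distribution. This needs fast mixing, which is hard to verify and fails in any problem with a bottleneck. In this paper, we show that mixing is unnecessary. A part of the state space that the random walk is slow to enter is also hard to enter for *every* policy, and so it has little effect on the value of the agent's current state.

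We obtain four results. First, one trajectory of expected length $n=O(C^2AH/q)$ has at least a constant fraction of the density of $n$ independent samples, on a set that all policies leave with probability at most $q$ (Theorem 1). Second, two standard batch methods learn near-optimal policies from this trajectory. For Bellman-complete classes, the loss is the one known for independent samples, plus a term of order $1/n$ (Theorem 2). Third, the length in Theorem 1 is optimal up to a constant, for $A\ge3$ and $H\ge2\log_2C$ (Theorem 3). Finally, when resets are available, a weaker coverage guarantee holds for deterministic dynamics (Theorem 4).

These results are most useful when the stationary distribution is known in advance. Frictionless mechanical systems preserve volume in phase space. Therefore, when that volume is finite, it is stationary under random actions, no matter how complex the forces are.

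Theorems 1 and 2 have three restrictions. First, transition densities are bounded relative to a stationary distribution of the exploration policy. Second, the policy is evaluated where exploration ends, after a geometrically distributed number of steps. A guarantee at all states is impossible, because the chain may be reducible. Finally, the dependence on the failure probability is polynomial.

## Markov decision processes

An MDP has a standard Borel state space $\mathbf X$, a finite action set $\mathcal A$, a transition kernel $P(\cdot\mid x,a)$, and random rewards in $[0,1]$ with mean $R(x,a)$. The discount factor is $\gamma\in(0,1)$ and the effective horizon is $H=1/(1-\gamma)$. The optimal action-value function $Q^*$ is the fixed point of

$$\mathcal TQ(x,a)=R(x,a)+\gamma\int\max_{a'}Q(y,a')\,P(dy\mid x,a).$$

We write $V^*$ for the optimal value function and $V^\pi$ for the value of a policy $\pi$.

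Let $\Theta$ be an independent random time with $\Pr(\Theta\ge t)=\gamma^t$. For a set $G\subseteq\mathbf X$, let $T_G$ be the first time $t\ge0$ at which the state is outside $G$. The *escape probability* from a state $x$ is

$$e_G(x)=\max_\pi\Pr{}_x^\pi(T_G\le\Theta)=\max_\pi\mathbb E_x^\pi[\gamma^{T_G}].$$

This is the optimal value of a discounted problem with finitely many actions. Hence, it is measurable and is attained by one stationary policy for all $x$.

The *exploration policy* $b$ is stationary and induces the kernel $P_b(x,\cdot)=\sum_ab(a\mid x)P(\cdot\mid x,a)$. Our assumptions involve a probability measure $\mu$:

- **(A1)** $b(a\mid x)\ge1/A$ for all $x$ and $a$.
- **(A2)** $\mu P_b=\mu$.
- **(A3)** $P(\cdot\mid x,a)\le C\mu$ for all $x$ and $a$.

The agent does not need to know $\mu$ or $C$. By (A1), $P(\cdot\mid x,a)\le A\,P_b(x,\cdot)$. By (A3), $P_b$ has a density $p(x,y)\in[0,C]$ with respect to $\mu$. The *energy* of a function $h$ is

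$$\mathcal E(h)=\iint(h(x)-h(y))^2\,\mu(dx)\,P_b(x,dy).$$

## Related work

Assumption (A3) is the one-step concentrability condition of Munos and Szepesvári (2008), who sample states independently from $\mu$. Antos, Szepesvári, and Munos (2008) learn from one stationary trajectory, under a weaker form of concentrability and exponential $\beta$-mixing. Related conditions appear throughout the literature on trajectory data. Li et al. (2022) use the mixing or cover time, Shah and Xie (2018) use a covering time, and Zhao and Lai (2023) bound a multi-step transition density from below. Haußmann, Çelikok, and Kandemir (2026) allow adaptively collected data, but note that their density-ratio arguments fail for consecutive transitions of a continuing trajectory.

Mixing has been removed from the identification of linear systems (Simchowitz et al. 2018) and from next-state prediction in finite chains (Han, Jana, and Wu 2021). In these problems, no policy steers the system away from the data. Strategic exploration avoids mixing through optimism or explicit planning to explore (Kearns and Singh 2002; Xie et al. 2023). Like ours, the discounted guarantee of Kearns and Singh holds at the state where the agent stops.

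The closest work studies when random exploration suffices. Koenig and Simmons (1996) observe that random walks find goals in polynomial time in finite, deterministic, Eulerian domains. Liu and Brunskill (2018) bound the covering length of finite MDPs by spectral quantities, and by the diameter when actions are locally symmetric. Our bounds hold in general state spaces and involve no spectral gap, conductance, or diameter.

Several of our tools are known. The local time below is a variant of the soft local time of Popov and Teixeira (2015), and the counting argument in Theorem 1 resembles that of Xie et al. (2023). Bounding a variance by the symmetric part of the generator is standard (Komorowski, Landim, and Olla 2012). The trace bound in Proposition 1 is an analogue of Foster's (1949) theorem on electrical networks. The test function in Theorem 4 comes from Donsker and Varadhan (1975). The regression arguments follow Chen and Jiang (2019) and Xie and Jiang (2020).

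## Random exploration without mixing

### Algorithm

The agent may be placed in any state. We start the clock after its first step, so the law $\nu$ of $x_0$ is absolutely continuous with respect to $\mu$. Fix an integer $n\ge8$ and let $\beta=1-1/n$.

The method involves three steps. First, the agent draws an independent time $\tau$ with $\Pr(\tau\ge t)=\beta^t$, follows $b$, and records the data $\mathcal D=\{(x_t,a_t,r_t,x_{t+1})\}_{t<\tau}$, together with $x_0$. Note that $\mathbb E[\tau+1]=n$. Second, it computes a policy $\hat\pi$ from $\mathcal D$. Finally, it takes one more step with $b$ and then switches to $\hat\pi$.

We call $y_0=x_{\tau+1}$ the *current state*, and $V^*(y_0)-V^{\hat\pi}(y_0)$ the *loss*. Given $\mathcal D$, the law of $y_0$ is at most $C\mu$.

We measure the coverage of the data by the *local time*

$$S(y)=\sum_{t=0}^{\tau}p(x_t,y).$$

It is the sum of the densities from which the states $x_1,\dots,x_{\tau+1}$ were drawn. For $n$ independent draws from $\mu$, this sum would equal $n$ everywhere.

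### Theoretical analysis

First, we show that the normalized local time has low energy. Let

$$\sigma=\frac{\nu+\mu}2,\qquad\rho=(1-\beta)\sum_{t\ge0}\beta^t\sigma P_b^t,\qquad w=\frac{d\rho}{d\mu},\qquad F=\frac Sw.$$

By (A2), $w\ge1/2$. Moreover, $\beta\rho P_b\le\rho$.

**Proposition 1.** *Under (A2) and (A3), $\mathbb E[\mathcal E(F)]\le1000\,Cn$.*

**Proof:** We work in $L^2(\rho)$ with the operator $K=\beta P_b$. By Jensen's inequality and $\beta\rho P_b\le\rho$, we have $\|K\|\le\sqrt\beta<1$. The kernel of $K$ with respect to $\rho$ is $\beta p(x,y)/w(y)$. Since $p\le C$ and $\beta\int p(x,y)\rho(dx)\le w(y)$, its Hilbert–Schmidt norm satisfies

$$\|K\|_{\rm HS}^2=\int\frac1{w(y)}\int\beta^2p(x,y)^2\,\rho(dx)\,\mu(dy)\le C.$$

Let $U=I-(K+K^*)/2$ and $\|f\|_U^2=\langle f,Uf\rangle$. The operator $U$ has an orthonormal eigenbasis $(\phi_i)$ with eigenvalues $u_i\in[1-\sqrt\beta,2]$, and $\sum_i(1-u_i)^2\le C$. In particular, at most $4C$ eigenvalues are below $1/2$.

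Suppose for now that $x_0\sim\sigma$, and write $\mathbb E_\sigma$ for the corresponding expectation. For any $g\in L^2(\rho)$, expanding the square gives

$$\mathbb E_\sigma\Big(\sum_{t\le\tau}g(x_t)\Big)^2=n\big(2\langle g,(I-K)^{-1}g\rangle-\|g\|^2\big)\le2n\langle g,U^{-1}g\rangle.\tag{1}$$

To see the last step, let $f=(I-K)^{-1}g$. Then $\|f\|_U^2=\langle g,f\rangle\le\langle g,U^{-1}g\rangle^{1/2}\|f\|_U$, and so $\langle g,f\rangle\le\langle g,U^{-1}g\rangle$.

Now note that $\beta\langle F,\phi_i\rangle=\sum_{t\le\tau}(K\phi_i)(x_t)$. We apply Equation 1 to each $K\phi_i$ and exchange the order of summation:

$$\beta^2\,\mathbb E_\sigma\|F\|_U^2\le2n\sum_{i,j}\frac{u_i}{u_j}\langle K\phi_i,\phi_j\rangle^2=2n\sum_j\frac{\|K^*\phi_j\|_U^2}{u_j}.$$

A term with $u_j\ge1/2$ is at most $4\|K^*\phi_j\|^2$, so these terms sum to at most $4C$. For the other terms, $\|K^*\|\le1$ implies that $\|(I-K^*)\phi_j\|^2\le2u_j$. Thus,

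$$\|K^*\phi_j\|_U\le\|\phi_j\|_U+\sqrt2\,\|(I-K^*)\phi_j\|\le3\sqrt{u_j}.$$

Each such term is at most $9$, and there are at most $4C$ of them. Hence, $\mathbb E_\sigma\|F\|_U^2\le80Cn/\beta^2$. Since $\nu\le2\sigma$, the expectation for $x_0\sim\nu$ is at most twice as large.

Finally, $\int F^2d\rho$ dominates both $\beta\int F^2d\rho$ and $\beta\int F^2d(\rho P_b)$. Therefore,

$$\|F\|_U^2\ge\frac\beta2\iint(F(x)-F(y))^2\rho(dx)P_b(x,dy)\ge\frac\beta4\,\mathcal E(F).$$

The claim follows because $640/\beta^3\le1000$ for $n\ge8$. ■

Second, we show that no policy can climb a function with low energy. The Cauchy–Schwarz inequality would give a factor of $H^2$. We get $H$ by using the fact that a trajectory must cross the levels of the function in order.

**Proposition 2.** *Assume (A1) and (A3). Let $y_0,y_1,\dots$ be generated by any policy, where the law of $y_0$ is at most $C\mu$. Then for any measurable $h$,*

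$$\Pr\big(h(y_0)\le0\text{ and }h(y_t)\ge1\text{ for some }t\le\Theta\big)\le192\,CAH\,\mathcal E(h).$$

**Proof:** For a pair of states with $\Delta=h(y)-h(x)>0$, define the interval

$$J(x,y)=[h(x)-2\Delta,\;h(y)+\Delta].$$

Its length is $|J|=4\Delta$. If $\Delta\le0$, the interval is empty. We write $J_t$ and $\Delta_t$ for the pair $(y_t,y_{t+1})$. Let $M_{-1}=0$, $M_t=\max\{M_{t-1},h(y_t)\}$, and $d_t=M_{t+1}-M_t$.

First, we show that on the event in the claim,

$$[0,1]\subseteq\bigcup\{J_t:\ t<\Theta,\ M_{t-1}\in J_t\}.\tag{2}$$

On this event, $d_{-1}=0$. If $d_t>0$, then $M_{t+1}=h(y_{t+1})$ and $\Delta_t\ge d_t$. We call a step $t\ge0$ *leading* if $d_t>0$ and $d_t\ge d_{t-1}/2$. A leading step satisfies $M_{t-1}\in J_t$, because

$$h(y_t)-2\Delta_t\le M_t-d_{t-1}=M_{t-1}\le h(y_{t+1}).$$

Take any $t$ with $d_t>0$, and let $s\le t$ be the last leading step up to $t$. It exists because $d_{-1}=0$. The increments after $s$ at least halve at each step up to $t$. So $M_{t+1}\le M_{s+1}+d_s\le h(y_{s+1})+\Delta_s$. Also, $M_t\ge h(y_s)$. Hence, $[M_t,M_{t+1}]\subseteq J_s$. These intervals, for $t<\Theta$, cover $[0,1]$. This proves Equation 2.

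Second, we find many levels that are rarely crossed. Let

$$\Gamma(\ell)=\iint|J|\,\mathbb 1\{\ell\in J\}\,\mu(dx)P_b(x,dy).$$

Then $\int\Gamma(\ell)\,d\ell\le16\,\mathcal E(h)$. By Markov's inequality and the regularity of Lebesgue measure, $\Gamma\le48\,\mathcal E(h)$ on a compact set $\Lambda\subseteq[0,1]$ with $|\Lambda|\ge1/2$. An interval that contains a level $\ell$ and meets $\Lambda$ must contain the closest point of $\Lambda$ to the left or to the right of $\ell$. Therefore, for *every* real $\ell$,

$$\iint\mathbb 1\{\ell\in J\}\,|J\cap\Lambda|\,\mu(dx)P_b(x,dy)\le96\,\mathcal E(h).\tag{3}$$

Finally, condition on the history before $y_t$ is drawn. This fixes $M_{t-1}$. The conditional law of $(y_t,y_{t+1})$ is at most $CA\,\mu(dx)P_b(x,dy)$. Since $\mathbb E\Theta\le H$, Equation 3 yields

$$\mathbb E\sum_{t<\Theta}\mathbb 1\{M_{t-1}\in J_t\}\,|J_t\cap\Lambda|\le96\,CAH\,\mathcal E(h).$$

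By Equation 2, the sum is at least $1/2$ on the event in the claim. Markov's inequality completes the proof. ■

Our main result combines the two propositions.

**Theorem 1.** *Assume (A1)–(A3). Let $q,\delta\in(0,1)$ and*

$$n\ge10^7\,\frac{C^2AH}{q\,\delta^3}.$$

*Let $G=\{y:S(y)\ge\delta n/8\}$. Then $e_G(y_0)\le q$ with probability at least $1-\delta$.*

**Proof:** Let $\lambda=\delta n/2$ and $S_t=\sum_{s\le t}p(x_s,\cdot)$. For each $y$, the times $t$ with $S_t(y)<\lambda w(y)$ form an initial segment, and their terms $p(x_t,y)$ sum to at most $\lambda w(y)$. Since $\Pr(\tau=t)\le1/n$,

$$\Pr(F(y_0)<\lambda)\le\frac1n\,\mathbb E\int\sum_{t\ge0}p(x_t,y)\,\mathbb 1\{S_t(y)<\lambda w(y)\}\,\mu(dy)\le\frac\lambda n=\frac\delta2.$$

Let $h=2-2F/\lambda$. Then $h(y_0)\le0$ whenever $F(y_0)\ge\lambda$. Outside $G$, we have $F\le2S<\lambda/2$, and so $h>1$.

We condition on $\mathcal D$, which fixes $h$ and $G$, and apply Proposition 2 to the policy that attains $e_G$. Then we take the expectation and apply Proposition 1:

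$$\mathbb E\big[\mathbb 1\{F(y_0)\ge\lambda\}\,e_G(y_0)\big]\le192\,CAH\cdot\frac{4}{\lambda^2}\cdot1000\,Cn\le\frac{q\delta}2.$$

Hence, the probability that $F(y_0)\ge\lambda$ and $e_G(y_0)>q$ is at most $\delta/2$. ■

Note that the bound on $e_G$ holds for all policies at once, including those computed from the data. This is why the methods below need no pessimism.

### Learning from the trajectory

We now turn a small Bellman residual on the data into a small loss. In this section, $\delta\in(0,1/5)$.

**Proposition 3.** *Assume (A1)–(A3). Let $\mathcal U$ be a finite set of functions from $\mathbf X\times\mathcal A$ to $[-H,H]$, fixed in advance. Let $\hat Q$ be computed from $\mathcal D$ and take values in $[0,H]$. Suppose that with probability at least $1-2\delta$, some $u\in\mathcal U$ satisfies*

$$\|\hat Q-\mathcal T\hat Q-u\|_\infty\le\alpha,\qquad\sum_{t<\tau}u(x_t,a_t)^2\le B.$$

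*Let $\ell=\log(2|\mathcal U|/\delta)$. Then with probability at least $1-5\delta$, the loss of the greedy policy $\hat\pi$ is at most*

$$2H\alpha+\frac{8H}\delta\sqrt{\frac{CA(4B+6H^2\ell)}n}+2\cdot10^7\,\frac{C^2AH^2}{\delta^3n}.$$

**Proof:** Let $q=10^7C^2AH/(\delta^3n)$. We may assume that $q<1$, because the loss is at most $H$. By Theorem 1, $e_G(y_0)\le q$ with probability at least $1-\delta$.

First, we bound $u$ on $G$. Let $Z_t\in[0,H^2]$ be any adapted sequence, with conditional means $\bar Z_t$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the process $\exp(\sum_t(\bar Z_t/2-Z_t)/H^2)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-\ell}$, all partial sums satisfy $\sum\bar Z_t\le2\sum Z_t+2H^2\ell$.

Let $g(x)=\sum_ab(a\mid x)u(x,a)^2$. We apply this bound to $u(x_t,a_t)^2$ and to $g(x_t)$, for every $u\in\mathcal U$. With probability at least $1-\delta$,

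$$\sum_{t=0}^{\tau-2}(P_bg)(x_t)\le4\sum_{t<\tau}u(x_t,a_t)^2+6H^2\ell.$$

The left-hand side is the $\mu$-integral of $g$ times the local time without its last two terms. On $G$, this local time is at least $\delta n/8-2C\ge\delta n/16$. Thus, the function $u$ in the assumption satisfies

$$\int_Gg\,d\mu\le\frac{16(4B+6H^2\ell)}{\delta n}.\tag{4}$$

Second, we bound the loss. Let $\hat V=\max_a\hat Q(\cdot,a)$, let $e=\hat Q-\mathcal T\hat Q$, and let $\pi^*$ be an optimal policy. At any state $x$,

$$(\hat V-V^{\hat\pi})(x)=e(x,\hat\pi(x))+\gamma\int(\hat V-V^{\hat\pi})\,dP(\cdot\mid x,\hat\pi(x)),$$

$$(V^*-\hat V)(x)\le-e(x,\pi^*(x))+\gamma\int(V^*-\hat V)\,dP(\cdot\mid x,\pi^*(x)).$$

We unroll both relations until the time $T_G$, where the remaining differences are at most $H$. So the loss is at most $2H\alpha+2He_G(y_0)+W$, where

$$W=\sum_{\pi\in\{\hat\pi,\pi^*\}}\mathbb E^\pi_{y_0}\sum_{t\ge0}\gamma^t\,|u(y_t,\pi(y_t))|\,\mathbb 1\{y_t\in G\}.$$

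Given $\mathcal D$, the law of each state-action pair in this sum is at most $CA\,\mu(dy)b(a\mid y)$. By the Cauchy–Schwarz inequality,

$$\mathbb E[W^2\mid\mathcal D]\le4H^2CA\int_Gg\,d\mu.$$

Markov's inequality at level $\delta$ and Equation 4 complete the proof. ■

We apply Proposition 3 to two methods. For a function $f$, define the regression target $v_t^f=r_t+\gamma\max_af(x_{t+1},a)$ and the squared error $\mathcal L(g,f)=\sum_{t<\tau}(g(x_t,a_t)-v_t^f)^2$.

The first method is *minimax Bellman residual minimization* (Antos, Szepesvári, and Munos 2008; Chen and Jiang 2019). Given finite classes $\mathcal F$ and $\mathcal F'$ with values in $[0,H]$, it returns

$$\hat Q\in\arg\min_{f\in\mathcal F}\max_{g\in\mathcal F'}\,[\mathcal L(f,f)-\mathcal L(g,f)].$$

The second method is *RL on representative states* (Kveton and Theocharous 2012), where the kernel puts all weight on the closest representative state. Let $\mathbf X$ be metric. Let $\xi$ map each state to the closest of $k$ states, which are chosen in advance and cover $\mathbf X$ within distance $d_{\max}$. The method returns the unique function $\hat Q$ such that $\hat Q(x,a)$ is the average of $v_t^{\hat Q}$ over all $t<\tau$ with $\xi(x_t)=\xi(x)$ and $a_t=a$. Empty averages are zero.

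**Theorem 2.** *Assume (A1)–(A3). Each of the following holds with probability at least $1-5\delta$, with absolute constants.*

*(i) If $Q^*\in\mathcal F$ and $\mathcal T\mathcal F\subseteq\mathcal F'$, the loss of the first method is*

$$O\left(\frac{H^2}\delta\sqrt{\frac{CA\log((|\mathcal F|+|\mathcal F'|)/\delta)}n}+\frac{C^2AH^2}{\delta^3n}\right).$$

*(ii) If $\mathcal TQ(\cdot,a)$ is $L$-Lipschitz for every $a$ and every measurable $Q$ with values in $[0,H]$, the loss of the second method is*

$$O\left(\frac{H\sqrt{CA}}\delta\left[Ld_{\max}\sqrt{\log\tfrac1\delta}+H\sqrt{\frac{k|\mathcal A|\log n+\log\frac1\delta}n}\right]+\frac{C^2AH^2}{\delta^3n}\right).$$

**Proof:** Fix functions $f$ and $u$, and write $u_t=u(x_t,a_t)$. The noise $\zeta_t^f=v_t^f-\mathcal Tf(x_t,a_t)$ has zero conditional mean and lies in an interval of length $H$. By Hoeffding's lemma and Ville's inequality, with probability at least $1-e^{-\ell'}$,

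$$\sum_{t<\tau}u_t\zeta_t^f\le\frac14\sum_{t<\tau}u_t^2+\frac{H^2\ell'}2.\tag{5}$$

For part (i), let $u=g-\mathcal Tf$. Equation 5 gives

$$\mathcal L(g,f)-\mathcal L(\mathcal Tf,f)=\sum_{t<\tau}(u_t^2-2u_t\zeta_t^f)\ge\frac12\sum_{t<\tau}u_t^2-H^2\ell'.$$

Let $\ell'=\log((|\mathcal F|+|\mathcal F'|)/\delta)$. With probability at least $1-\delta$, this holds for all pairs with $g=f\in\mathcal F$, and for all pairs with $f=Q^*$ and $g\in\mathcal F'$. Then the objective at $Q^*$ is at most $H^2\ell'$. Since $\mathcal T\hat Q\in\mathcal F'$, the objective at $\hat Q$ is at least $\frac12\sum u_t^2-H^2\ell'$ for $u=\hat Q-\mathcal T\hat Q$. So Proposition 3 applies with $\mathcal U=\{f-\mathcal Tf:f\in\mathcal F\}$, $\alpha=0$, and $B=4H^2\ell'$.

For part (ii), let $\mathcal F_0$ contain all functions of $(\xi(x),a)$ with values in $\{0,H/n,\dots,H\}$. Let $\mathcal U$ contain the functions $u^f(x,a)=f(x,a)-\mathcal Tf(\xi(x),a)$ for $f\in\mathcal F_0$. With probability at least $1-2\delta$, we have $\tau\le n\log(1/\delta)$, and Equation 5 holds for all pairs $(f,u^f)$ with $\ell'=k|\mathcal A|\log(n+1)+\log(1/\delta)$.

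Let $f\in\mathcal F_0$ be $\hat Q$ rounded down, $u=u^f$, and $\alpha=Ld_{\max}+2H/n$. Then $\|\hat Q-\mathcal T\hat Q-u\|_\infty\le\alpha$, and $\hat Q(x_t,a_t)-v_t^{\hat Q}$ is within $\alpha$ of $u_t-\zeta_t^f$. Since $u$ depends only on $(\xi(x),a)$, the definition of $\hat Q$ implies that

$$\sum_{t<\tau}u_t\big(\hat Q(x_t,a_t)-v_t^{\hat Q}\big)=0.$$

Therefore,

$$\sum_{t<\tau}u_t^2\le\sum_{t<\tau}u_t\zeta_t^f+\alpha\sum_{t<\tau}|u_t|\le\frac12\sum_{t<\tau}u_t^2+\frac{H^2\ell'}2+\alpha^2\tau.$$

So Proposition 3 applies with $B=H^2\ell'+2\alpha^2n\log(1/\delta)$. ■

Up to its dependence on $\delta$, the first term in part (i) is the bound known for the same method with independent samples from $\mu$ (Xie and Jiang 2020).

The condition in part (ii) holds when the rewards are Lipschitz and the transitions are Lipschitz in total variation. If $k=O(d_{\max}^{-m})$, the choice $d_{\max}=n^{-1/(m+2)}$ gives a loss of $\tilde O(n^{-1/(m+2)})$. Zhao and Lai (2023) obtain this exponent for value estimation when a multi-step transition density is bounded from below.

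### Lower bound

The factor $C^2$ in Theorem 1 is not an artifact of the proof. The next result shows that the whole product $C^2AH/q$ is needed.

**Theorem 3.** *Let $C=2^{j+1}$ with $j\ge3$. Let $A\ge3$ be an integer, $H\ge2j$, $q\in(0,1]$, and $n\le C^2AH/(16q)$. There is a family of MDPs with $C$ states and $A$ actions that satisfy (A1)–(A3) for uniform $b$ and $\mu$, such that for $x_0\sim\mu$:*

*(i) With probability at least $1/6$, the escape probability from $y_0$ of the set of visited states $\{x_0,\dots,x_\tau\}$ is at least $q/32$.*

*(ii) Every rule that maps $\mathcal D$ to a stationary policy has, in some MDP of the family, a loss of at least $qH/256$ with probability at least $1/32$.*

**Proof:** The states are the $N=2^j$ binary strings of length $j$, and $N$ *leaves*. The all-zero string is the *hub*. The actions are defined as follows:

- An action $a\in\{0,1\}$ maps $(s_1,\dots,s_j)$ to $(s_2,\dots,s_j,s_1\oplus a)$ and fixes the leaves.
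- Action $2$ moves from the hub to each leaf, and from each leaf to the hub, with probability $q/(HN)$. Otherwise, it keeps the state.
- All other actions keep the state.

Every action is doubly stochastic, so (A1)–(A3) hold. The reward is $1$ for action $\theta_i\in\{0,1\}$ at leaf $i$, and $0$ elsewhere. The family is indexed by $\theta$.

Let $\kappa(x)$ be the largest probability of reaching a leaf from a string $x$ by the time $\Theta$. A policy can reach the hub in $j$ steps and then repeat action $2$. Since $\gamma^j\ge1/2$,

$$\kappa(x)\ge\gamma^j\,\frac{\gamma q/H}{1-\gamma+\gamma q/H}\ge\frac q8.$$

Under any policy, the first leaf reached is uniform and independent of the arrival time.

The exploration trajectory is stationary. So $y_0$ is a string with probability $1/2$, and each step enters a leaf from the hub with probability $q/(CAH)$. The fraction $\varphi$ of visited leaves satisfies

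$$\mathbb E\varphi\le\frac1N\Big(\frac12+\frac{nq}{CAH}\Big)\le\frac14.$$

Thus, with probability at least $1/2-1/3$, the state $y_0$ is a string and $\varphi<3/4$. This proves part (i).

For part (ii), draw $\theta$ uniformly. Let

$$D=1-\frac1{NH}\sum_iV^{\hat\pi}(i)\in[0,1],$$

where the sum is over the leaves. All leaves have the optimal value $H$. So the loss at a string $x$ is at least $\kappa(x)HD\ge qHD/8$.

The probability of leaving a leaf by the time $\Theta$ is at most $1/N$. Hence, $V^{\hat\pi}(i)\le H\hat\pi(\theta_i\mid i)+H/N$. Given $\mathcal D$ and $y_0$, the bit $\theta_i$ of an unvisited leaf is uniform. Therefore, $\mathbb E[D\mid\mathcal D,y_0]\ge3/8-\varphi/2$, and

$$\mathbb E\big[D\,\mathbb 1\{y_0\text{ is a string}\}\big]\ge\frac3{16}-\frac18=\frac1{16}.$$

With probability at least $1/32$, the state $y_0$ is a string and $D\ge1/32$. The same is then true for some fixed $\theta$. ■

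So a loss of $\varepsilon\le H/256$ requires $\Omega(C^2AH^2/\varepsilon)$ random steps in these problems. In comparison, $\tilde O(CAH^3/\varepsilon^2)$ samples from a generative model suffice for small $\varepsilon$ (Azar, Munos, and Kappen 2013). A random trajectory is thus strictly worse when $C$ is much larger than $H/\varepsilon$.

## Conservative control problems

### Volume-preserving dynamics

Let $\mathbf X$ be the $m$-dimensional unit torus, and let the next state be $\Phi_a(x)+\omega$. Suppose that each map $\Phi_a$ preserves volume and that the independent noise $\omega$ has a density bounded by $C$. Then every action preserves the uniform distribution, and uniformly random actions satisfy (A1)–(A3) with $A=|\mathcal A|$. Theorem 1 applies with no further assumption on the maps. If the maps, the rewards, and the noise density are Lipschitz, so does Theorem 2(ii).

An example is a system with position $s$, velocity $v$, and the update

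$$v'=v+g(s,a),\qquad s'=s+v'.$$

This map is a composition of two shears. Hence, it preserves volume for *any* force $g$. Exponentially hard exploration problems, such as combination locks, cannot occur in this class for a fixed noise level.

### Deterministic dynamics

Without noise, (A3) typically fails. We can still show that long random episodes cover any one policy that does not concentrate too much. Let each episode start from $\nu$ and stop at the time $\tau$. The law of its last state is $\rho_\nu=(1-\beta)\sum_t\beta^t\nu P_b^t$.

**Theorem 4.** *Assume (A1) and (A2) only. Let $\pi$ be a policy whose state distribution, started from $\nu$, is at most $C\mu$ at every time $t\ge0$. Let $q\in(0,1)$, $n\ge1+16CAH^2/q$, and $G=\{d\rho_\nu/d\mu\ge q/16\}$. Then $\Pr^\pi_\nu(T_G\le\Theta)\le q$.*

**Proof:** Let $f=d\rho_\nu/d\mu+q/16$ and $f_0=d\nu/d\mu+q/16$. By (A2), $f\mu=(1-\beta)f_0\mu+\beta(f\mu)P_b$. We integrate $1/f$ against both sides:

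$$1=(1-\beta)\int\frac{f_0}f\,d\mu+\beta\,\mathbb EZ,\qquad Z=\frac{f(x)}{f(y)},\quad(x,y)\sim\mu(dx)P_b(x,dy).$$

Both $x$ and $y$ have the law $\mu$, so $\mathbb E\log Z=0$. By Jensen's inequality, $\mathbb EZ\ge1$ and $\mathbb E\sqrt Z\ge1$. It follows that

$$\int\frac{f_0}f\,d\mu\le1,\qquad\mathbb E(\sqrt Z-1)^2\le\mathbb EZ-1\le\frac1{n-1}.$$

Let $h=\min\{1,\sqrt{2f/q}\}$. The first bound gives $\nu(h<1)\le q/2$. Since $|h(x)-h(y)|\le|\sqrt Z-1|$, the second gives $\mathcal E(h)\le1/(n-1)$.

Outside $G$, we have $h<1/2$. So a trajectory that starts with $h=1$ and escapes must have $\sum_{t<\Theta}|\Delta_t|\ge1/2$, where $\Delta_t=h(y_{t+1})-h(y_t)$. The law of each pair $(y_t,y_{t+1})$ is at most $CA\,\mu(dx)P_b(x,dy)$. By the Markov and Cauchy–Schwarz inequalities, the probability of this event is at most

$$4\,\mathbb E\Big[\Theta\sum_{t<\Theta}\Delta_t^2\Big]\le4CA\,\mathcal E(h)\,\mathbb E\Theta^2\le\frac{8CAH^2}{n-1}\le\frac q2.$$

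Adding $\nu(h<1)$ proves the claim. ■

Thus, the last states of the episodes are independent samples from $\rho_\nu$. On $G$, the state distributions of $\pi$ have density at most $16C/q$ with respect to $\rho_\nu$.

### Practical issues

The mountain car update (Sutton and Barto 1998) has the two-shear form above, and the acrobot is frictionless. However, the standard simulators clip the state, which breaks exact volume preservation. Our results suggest why random exploration works in these benchmarks, but do not apply to them directly with the uniform $\mu$.

A small violation of (A2) is harmless. The proofs of Theorems 1 and 2 use it only to bound $w$ from below. If $\mu P_b\ge(1-1/n)\mu$, then $w\ge1/4$, and both theorems hold with different constants.

Finally, $C$ is typically exponential in the number of noisy state variables, as it is in the analysis of independent samples. We did not optimize the numerical constants or the powers of $\delta$.

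## Conclusions

In this paper, we show that batch-mode RL from one trajectory needs no mixing assumption when transition densities are bounded relative to a stationary distribution of the exploration policy. At constant confidence, the trajectory covers what matters for the current state after $O(C^2AH/q)$ steps, and this length is optimal in the range of Theorem 3. The argument has two parts. The local time of a random walk has low energy, and no policy can climb a function with low energy.

Several questions remain open. First, our lower bound is for stationary uniform exploration, and we do not know which simple adaptive rules improve on it. Second, Theorem 2(ii) fixes the representative states in advance, while cover trees choose them from the data. Finally, it would be useful to know how fast the guarantees degrade under substantial friction.
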